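# Instance Optimality of Robust Learning under Distributional Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) are meant to protect a decision that is learned in a source environment and deployed in a shifted one. Upper bounds on their excess loss in the target environment are known, but they do not say whether another method could do much better on the same problem. We answer this question for linear decision rules with convex Lipschitz losses under type-1 Wasserstein shifts. The benchmark $\mathcal R^\star$ is the smallest worst-case excess loss of any method that knows the source distribution and the shift magnitude. First, we determine, for every such loss and up to universal constants, how far DRO can be from this benchmark. With radius equal to half the shift magnitude, its excess loss is $O(\mathcal R^\star)$ for the newsvendor and hinge losses, $O(\mathcal R^\star\sqrt{\log(1/\mathcal R^\star)})$ for the logistic loss, and $O((\mathcal R^\star)^{3/4})$ for the Huber loss. These orders are sharp. They hold for every source distribution, norm and dimension, and they persist in finite samples. Second, under a standard complexity assumption, no polynomial-time method attains a constant factor for the logistic or Huber loss. Third, for piecewise-linear costs, every decision is matched up to a constant by one RS solution at all shift magnitudes simultaneously.

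**Key words:** Distributional Shifts; Distributionally Robust Optimization; Robust Satisficing; Minimax Regret; Instance Optimality

## 1. Introduction

Decisions are often learned from one distribution and used under another. DRO prepares for this by minimizing the worst expected loss over a Wasserstein ball (Mohajerin Esfahani and Kuhn 2018). RS fixes an acceptable loss level and minimizes the rate at which that level can be exceeded as the distribution moves (Long et al. 2023). The user of either method cares about a third quantity: how much worse the decision is, in the target environment, than the best decision for that environment.

Li, Mao, Xu and Zhan (2026) adopt this excess loss as their criterion and call it the generalization error. They bound it from above for Empirical Risk Minimization (ERM), DRO and RS, and they compare the methods through these bounds. Upper bounds alone cannot settle such a comparison. For example, when the ball covers the target, their DRO bound reduces, up to sampling error, to the worst-case loss of the source optimizer minus the target optimum. The source optimizer itself satisfies that bound.

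The question behind their work therefore remains: *does a robust method come close to the best target performance that any method could guarantee with the same information?* There is reason for doubt. Adding a function of the data to the loss can change the DRO solution, although it leaves the excess loss of every decision unchanged (cf. Agarwal and Zhang 2022).

We answer the question for linear decision rules with convex Lipschitz losses. This class includes the three losses that Li et al. (2026) use as examples, namely newsvendor, logistic and Huber. The answer is different for each.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the main bounds and the hardness result. Section 5 compares DRO and RS when the shift magnitude may be unknown, and Section 6 concludes. Proofs are in the appendix.

### 1.1. Methods and Contributions

Let $\mathcal R_r^\star$ be the smallest generalization error that can be guaranteed over all targets within distance $r$ of a given source. We attach to each loss $\ell$ an explicit one-dimensional quantity $\kappa_\ell$, its *corner index*. For every $\rho>\mathcal R_r^\star$, DRO with radius $r/2$ satisfies
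$$
\mathcal R_{\mathrm{DRO}}\;\le\;112\cdot\underbrace{\kappa_\ell(\rho)}_{\text{depends only on the loss}}\cdot\underbrace{\rho}_{\text{best possible error}}
$$
(Theorem 1). The factor $\kappa_\ell(\rho)$ is optimal for every loss up to a universal constant, and no other radius improves it (Theorem 2). For small $\mathcal R_r^\star$ this gives the following picture, whose last column is Theorem 3.

| Loss | Sharp guarantee for DRO | Constant factor in polynomial time? |
|---|---|---|
| Newsvendor, hinge | $\mathcal R_r^\star$ | Yes, by DRO |
| Logistic | $\mathcal R_r^\star\sqrt{\log(1/\mathcal R_r^\star)}$ | No, if $k$-Clique is hard |
| Huber | $(\mathcal R_r^\star)^{3/4}$ | No, if $k$-Clique is hard |

ERM has no guarantee of this kind. Neither does RS under the known-magnitude calibration of Li et al. (2026) (Proposition 1).

The proof never computes $\mathcal R_r^\star$. It starts from a shift that hurts the DRO solution and builds from it a shift that hurts any competitor. The corner index measures what is lost in this conversion.

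For piecewise-linear costs we determine the worst-case error of *every* decision up to a constant (Theorem 4). It equals the RS trade-off bound of Li et al. (2026), with each term at its worst case. Consequently, some RS threshold is near-optimal however the possible shift magnitudes are weighed.

## 2. Related Work

### 2.1. Statistical Guarantees for DRO and RS

Most guarantees for Wasserstein DRO concern the source loss or the worst-case loss (Mohajerin Esfahani and Kuhn 2018, Lee and Raginsky 2018, Gao 2023). For our losses DRO is norm regularization (Shafieezadeh-Abadeh et al. 2019), so our results also describe regularized quantile regression, support vector machines and logistic regression. Li et al. (2024, 2026) bound the target error from above, and Wang et al. (2025) show that DRO and RS trace the same solution family. These works do not compare either method with the best possible one on a given instance.

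### 2.2. Minimax Regret

Our benchmark is the minimax ex-ante regret (Perakis and Roels 2008, Agarwal and Zhang 2022, Cho and Yang 2024). Bitar (2024) studies the ex-post version. Besbes et al. (2022) find worst-case rates over sources for several operations problems, including the univariate newsvendor.

Two papers are closest to ours. Fiechtner and Blanchet (2025) derive small-radius expansions for smooth losses and an exact algorithm for the univariate newsvendor. For max-affine losses they prove that *evaluating* the regret is NP-hard, and they give a relaxation with additive gap $O(r)$. We obtain multiplicative guarantees at every radius, and hardness of *finding* an approximately optimal decision.

Nietert and Kuhn (2026) ask when DRO is regret-optimal for least squares under type-2 shifts. They prove instance optimality as $r\to0$. At fixed $r$ they obtain minimax rates over classes with bounded condition number, and they show that ERM can fail badly. Our losses are different, and our comparison holds for each source at each radius without a condition number.

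### 2.3. Borrowed Techniques

Halving the radius is reminiscent of the midpoint rule for interval regret problems (Kasperski and Zieliński 2006). That rule relies on a symmetry that Wasserstein balls lack. Our hardness proof uses isolation (Valiant and Vazirani 1986), self-correction of linear maps (Blum et al. 1993) and local distributions (Sherali and Adams 1990). It encodes cliques by linear maps and Sidon sets, following Lin (2021) and Chen et al. (2023).

## 3. Preliminaries

### 3.1. Generalization Error and the Minimax Benchmark

Data are vectors $z\in\mathbb R^d$. Shifts take place in a subspace $E\subseteq\mathbb R^d$ with a norm $\|\cdot\|$, and $\|u\|=\infty$ for $u\notin E$. The choice $E=\mathbb R^d$ gives the usual type-1 Wasserstein distance $d_W$, while a smaller $E$ keeps labels or features fixed. The ball $\mathcal B(P,r)$ consists of the laws of $z+\zeta$, where $z\sim P$ and $\zeta$ is jointly distributed with $z$ and satisfies $\mathbb E\|\zeta\|\le r$. Write $\|x\|_*=\max_{\|u\|\le1}\langle x,u\rangle$.

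**Assumption 1 (Linear decision rules).**

(a) The decision set $\mathcal X$ is an affine subspace of $\mathbb R^d$, and $f(x,z)=\langle c,x\rangle+\ell(\langle x,z\rangle)$.

(b) The function $\ell$ is convex, with limiting slopes $-h\le0$ at $-\infty$ and $b\ge0$ at $+\infty$. It is scaled so that $h+b=1$, and $L:=\max\{h,b\}$.

(c) The source distribution $P_S$ has a finite first moment.

The vector $c$ is an optional first-stage cost. In regression, $\mathcal X$ fixes the coefficient of the response. In classification, $z$ is the feature vector multiplied by a sign determined by the label.

Let $F_Q(x)=\mathbb E_Q[f(x,z)]$, $J_Q=\inf_{\mathcal X}F_Q$ and $F=F_{P_S}$. The generalization error, its worst case, and the minimax benchmark are
$$
\mathcal R_Q(x)=F_Q(x)-J_Q,\qquad
\overline{\mathcal R}_r(x)=\sup_{Q\in\mathcal B(P_S,r)}\mathcal R_Q(x),\qquad
\mathcal R_r^\star=\inf_{x\in\mathcal X}\overline{\mathcal R}_r(x).
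$$

No method that uses only source information can guarantee an expected error below $\mathcal R_r^\star$, even if it is randomized. Indeed, the law of its output $\hat x$ does not depend on the target. For any event $A$ on which $\hat x$ is bounded, Jensen's inequality gives $\mathbb E\,\mathcal R_Q(\hat x)\ge\Pr(A)\,\mathcal R_Q(\mathbb E[\hat x\mid A])$. Now take the supremum over $Q$ and let $\Pr(A)\to1$.

### 3.2. Robust Methods

We recall the known regularization identity in the form we need. Let $\ell_\infty(s)=\max\{bs,-hs\}$ and $\|u\|\le1$. Let $Q_p\in\mathcal B(P,r)$ move an independent fraction $p$ of $P$ by $(r/p)u$. Then, for every $x$,
$$
\lim_{p\to0}F_{Q_p}(x)=F_P(x)+r\,\ell_\infty(\langle x,u\rangle).\tag{1}
$$
Moreover, $|F_Q(x)-F_P(x)|\le rL\|x\|_*$ for all $Q\in\mathcal B(P,r)$. Hence DRO with center $P$ and radius $r$ minimizes
$$
\sup_{Q\in\mathcal B(P,r)}F_Q(x)=F_P(x)+rL\|x\|_*.\tag{2}
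$$
ERM is the case $r=0$.

RS with threshold $\tau$ minimizes the fragility $k\ge0$ subject to $F_Q(x)-\tau\le k\,d_W(Q,P)$ for all $Q$ at finite distance from $P$. By (2), it minimizes $L\|x\|_*$ subject to $F_P(x)\le\tau$.

We call a method *population* if $P=P_S$, and *empirical* if $P$ is the empirical distribution $\hat P_n$ of $n$ i.i.d. source samples.

### 3.3. Goal

We seek bounds on $\overline{\mathcal R}_r(\hat x)$ in terms of $\mathcal R_r^\star$ and $\ell$ alone. Such a bound adapts to every favorable feature of the instance, because $\mathcal R_r^\star$ does.

## 4. Instance-Wise Generalization Bounds

### 4.1. Baseline: Empirical Risk Minimization

When the magnitude $r$ is known, Li et al. (2026) set the RS threshold to $\tau_r=\sup_{Q\in\mathcal B(P,r)}F_Q(\hat x_{\mathrm{ERM}})$. Both this method and ERM can be arbitrarily far from the benchmark.

**Proposition 1.** *Let $\ell(s)=|s|/2$ and $0<r<1/2$. There is an instance with $\mathcal R_r^\star\le r$ and a target $P_T\in\mathcal B(P_S,r)$ on which population ERM and population RS with threshold $\tau_r$ both have error at least $1/2-r$.*

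As in the least-squares example of Nietert and Kuhn (2026), the cause is a nearly degenerate feature.

### 4.2. Upper Bound for DRO

For $a,w\in\mathbb R$, restrict the loss to a line by setting $\varphi(s)=\ell(a+sw)$. Define the nonnegative second differences
$$
\Delta(\eta)=\varphi(\eta)+\varphi(-\eta)-2\varphi(0),\qquad
\Gamma=\varphi(0)+\varphi(-1)-2\varphi(-\tfrac12).
$$

**Definition 1 (Corner index).** Let $\kappa\ge2$ and $\rho>0$. The pair $(a,w)$ is a *$(\kappa,\rho)$-corner* of $\ell$ if
$$
\Delta(1/\kappa)>\Gamma+\rho,\tag{C1}
$$
$$
[\varphi(t)-\varphi(t-1)]-[\varphi(0)-\varphi(-1)]<t|w|/\kappa\quad\text{for all integers }t\ge1.\tag{C2}
$$
The *corner index* $\kappa_\ell(\rho)$ is the supremum of the $\kappa$ for which such a corner exists. It equals $2$ if there is none.

Condition (C1) says that $\varphi$ is nearly linear on $[-1,0]$ compared with its bend near $0$. Condition (C2) says that a shift exploits this bend inefficiently: each unit of transport changes the comparison between $s=0$ and $s=-1$ by less than $1/\kappa$. A corner remains a corner when $\kappa$ or $\rho$ decreases. In particular, $\kappa_\ell$ is nonincreasing.

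The finite-sample statement needs one more condition. Let $\mathcal V=\mathcal X-\mathcal X$.

**Assumption 2 (Bounded features).** For $P_S$-almost every $z$, $|\langle v,z\rangle|\le B\|v\|_*$ for all $v\in\mathcal V$.

With independent uniform signs $\sigma_i$, put
$$
\mathfrak R_n=\mathbb E\sup_{v\in\mathcal V,\ \|v\|_*\le1}\frac1n\sum_{i=1}^n\sigma_i\langle v,z_i\rangle,\qquad
\varepsilon_n(\delta)=2\mathfrak R_n+B\sqrt{\frac{2\log(1/\delta)}n}.
$$
Standard estimates give $\mathfrak R_n\le B/\sqrt n$ for the Euclidean norm and $\mathfrak R_n\le B\sqrt{2\log(2d)/n}$ for the maximum norm.

**Theorem 1 (DRO, instance-wise upper bound).** *Let Assumption 1 hold, and let $r>0$ and $\rho>\mathcal R_r^\star$.*

*(a) Every population DRO solution $\hat x$ with radius $r/2$ satisfies*
$$
\mathcal R_{P_T}(\hat x)\le112\,\kappa_\ell(\rho)\,\rho\qquad\text{for all }P_T\in\mathcal B(P_S,r).\tag{3}
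$$

*(b) Suppose also that Assumption 2 holds and $r\ge13\,\varepsilon_n(\delta)$. Then, with probability at least $1-\delta$, every empirical DRO solution with radius $r/2$ satisfies (3).*

The method does not need to know $\rho$ or $\kappa_\ell$.

**Remark 1 (No additive sampling error).** For Euclidean shifts, part (b) applies once $n$ is of order $B^2\log(2/\delta)/r^2$, in any dimension. From then on, empirical DRO has the population guarantee, however small $\mathcal R_r^\star$ is. Smaller shifts are covered by taking $r=13\varepsilon_n(\delta)$.

**Remark 2 (Calibrating RS).** Set $\tau$ equal to the nominal loss of a DRO solution with radius $r/2$. By (2), every resulting RS solution is also such a DRO solution, so it satisfies (3). The failure in Proposition 1 is thus due to the calibration and not to RS.

### 4.3. A Matching Lower Bound

**Theorem 2 (Sharpness for every loss).** *Let $\ell$ satisfy Assumption 1(b), let $\rho>0$, and let $120\le\kappa<\kappa_\ell(\rho)$. There is an instance with $E=\mathbb R^2$ and a three-point source, a magnitude $r$ with $\mathcal R_r^\star<\rho$, and a target $P_T\in\mathcal B(P_S,r)$ with the following property. Every population DRO solution $\hat x$, with any radius $r'\ge0$, satisfies*
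$$
\mathcal R_{P_T}(\hat x)\ge\kappa\rho/2000 .
$$

If $\kappa_\ell(\rho)\le120$, the factor in (3) is already a universal constant. Together, the two theorems show that *DRO is within a constant factor of the benchmark on all instances if and only if $\kappa_\ell$ is bounded.*

### 4.4. Common Losses

**Proposition 2.** *Let $0<\rho\le1$.*

*(a) For the newsvendor loss $\max\{bs,-hs\}$ and the hinge loss $(1-s)_+$, we have $\kappa_\ell\equiv2$.*

*(b) For the logistic loss $\log(1+e^s)$,*
$$\tfrac12\sqrt{\log(1/\rho)}\le\kappa_\ell(\rho)\le\max\{32,\,13\sqrt{\log(1/\rho)}\}.$$

*(c) For the Huber loss, equal to $s^2/2$ for $|s|\le\frac12$ and to $|s|/2-\frac18$ otherwise,*
$$\tfrac12\rho^{-1/4}\le\kappa_\ell(\rho)\le4\rho^{-1/4}.$$

Letting $\rho\downarrow\mathcal R_r^\star$ in Theorem 1 gives the guarantees in Section 1.1. Theorem 2 shows that their orders cannot be improved.

**Remark 3 (Why kinks help).** Under the newsvendor loss, data near the kink can be pushed across it cheaply. No competitor can then rely on the kink to stay optimal. Under the logistic and Huber losses, a competitor can sit at a bend that is expensive to move, and DRO does not detect this advantage.

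### 4.5. Limits of Other Efficient Methods

One might hope to remove the extra factors by replacing DRO with another tractable method. The next result rules this out.

**Theorem 3 (Hardness).** *Let $\ell$ be the logistic or Huber loss, and let $C\ge1$. Suppose a polynomial-time algorithm takes a rational instance with finitely supported $P_S$ and a rational $\rho>\mathcal R_r^\star$, and returns $x\in\mathcal X$ with $\overline{\mathcal R}_r(x)\le C\rho$. Then $k$-Clique on $n$-vertex graphs has a randomized algorithm with running time $g(k)\,n^{O(1)}$ for a computable function $g$.*

Such an algorithm would refute the randomized exponential time hypothesis (see Chen et al. 2006). For each of the four losses above, therefore, either DRO attains a constant factor or, under this hypothesis, no efficient method does.

## 5. DRO and RS under Partial Shift Information

For piecewise-linear costs we can describe the worst-case error of every decision, and we can allow several outputs. In this section the following condition replaces Assumption 1(a)–(b).

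**Assumption 3 (Piecewise-linear cost).** A decision is $x=(\Theta,\beta)$, where $\Theta$ lies in an arbitrary set of $N\times d$ matrices and the intercept $\beta\in\mathbb R^N$ is free. The loss is $f(x,z)=g(\Theta z+\beta)$, where $g(y)=\max_j\{\langle\pi_j,y\rangle+\alpha_j\}$ has finitely many pieces and tends to infinity as $|y|_2\to\infty$.

The argument of Section 3.2 applies with the fragility $k(x)=\max_j\|\Theta^\top\pi_j\|_*$ in place of $L\|x\|_*$. Define
$$
U_r(x)=\underbrace{k(x)\,r}_{\text{sensitivity to shift}}+\underbrace{F(x)-J_{P_S}}_{\text{regularization penalty}}+\underbrace{\sup_{Q\in\mathcal B(P_S,r)}(J_{P_S}-J_Q)}_{\text{environment gap}} .
$$
These are the three population terms in the RS bound of Li et al. (2026, Theorem 2), each maximized over the ball.

**Theorem 4 (The trade-off bound is tight).** *Under Assumption 3 there is a constant $C_g$, depending only on $g$, such that*
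$$
\overline{\mathcal R}_r(x)\le U_r(x)\le C_g\,\overline{\mathcal R}_r(x)
$$
*for every source, norm, decision $x$ and magnitude $r>0$. For the newsvendor loss with $h,b>0$, one can take $C_g=9$.*

**Corollary 1.** *Under Assumption 3, the population methods satisfy the following.*

*(a) (Specified magnitude.) Every DRO solution with radius $r'>0$ has $\overline{\mathcal R}_r(\hat x_{\mathrm{DRO}})\le C_g\max\{r/r',r'/r\}\,\mathcal R_r^\star$.*

*(b) (Unknown magnitude.) For any decision $x$, every RS solution with threshold $\tau=F(x)$ has $\overline{\mathcal R}_r(\hat x_{\mathrm{RS}})\le C_g\,\overline{\mathcal R}_r(x)$ for all $r>0$ simultaneously.*

Part (a) shows that the cost of a misspecified radius is at most proportional to the misspecification. Part (b) shows that restricting attention to the one-parameter RS family loses only a constant factor, whatever one believes about the magnitude.

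**Remark 4 (Network lot-sizing).** Consider the lot-sizing model of Li et al. (2026, Section 6), with demand $\xi$, order $q$, ordering costs $c$, emergency costs $l$ and transport costs $d_{ij}$. By linear programming duality its cost is $c^\top\xi+g(\xi-q)$, where
$$g(y)=\max_{\pi\in\Pi}(\pi-c)^\top y,\qquad \Pi=\{0\le\pi\le l,\ \pi_j-\pi_i\le d_{ij}\}.$$
The term $c^\top\xi$ does not affect excess loss. If $c$ is interior to $\Pi$, the results of this section apply to $g$ with unconstrained ordering rules that are affine in the covariates.

## 6. Conclusion

For linear rules with convex Lipschitz losses, the largest gap between DRO and the best possible target performance is governed by one property of the loss, its corner index. DRO is optimal up to a universal constant for the newsvendor and hinge losses. For the logistic and Huber losses we found its exact worst-case order, and showed that a constant factor is computationally out of reach under a standard assumption.

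The analysis uses an unbounded instance space and either an affine decision set or a free intercept. It does not cover general constraints or nonlinear predictors. The hard instances are nearly tied in source loss and need not be typical. It remains open whether an efficient method can improve on the order of DRO's guarantee for the logistic or Huber loss.

## Appendix. Proofs of Main Results

Derivatives of convex functions are right derivatives. We repeatedly use two facts about a convex function $\varphi$. Its increments $\varphi(t+s)-\varphi(t)$, for $s\ge0$, are nondecreasing in $t$. Also, $\Delta(\eta)\le\eta\Delta(1)$ for $0\le\eta\le1$. Symbols introduced within a proof are local to it.

### A.1. Proof of Proposition 1

Take $c=0$, $\mathcal X=\{(x_1,x_2,-1)\}$, and $E=\mathbb R^2\times\{0\}$ with the $\ell_1$ norm. Let $P_S$ put mass $1-r$ on $(1,0,1)$ and mass $r$ on $(0,r,1)$.

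By (2), the decision $(1,0,-1)$ has worst-case loss $r$. Hence $\mathcal R_r^\star\le r$, and $J_Q\le r$ throughout the ball.

ERM returns $(1,1/r,-1)$, which has zero source loss. Thus $\tau_r=1/2$, and RS returns $(0,0,-1)$. Both decisions have loss $1/2$ when $P_S$ is translated by $(0,r,0)$. ∎

### A.2. Proof of Theorem 1

Fix $x^\star\in\mathcal X$ with $\overline{\mathcal R}_r(x^\star)\le\rho$. Then
$$
F_Q(x^\star)-F_Q(y)\le\rho\qquad\text{for all }y\in\mathcal X,\ Q\in\mathcal B(P_S,r).\tag{4}
$$
Let $\Psi(x)=F(x)+\frac r2L\|x\|_*$ be the population DRO objective.

**Lemma 1.** *If $x\in\mathcal X$ and $\Psi(x)\le\Psi(x^\star)+\rho$, then $rL\|x-x^\star\|_*\le12\rho$.*

*Proof.* Put $v=x^\star-x$ and $D=\|x\|_*-\|x^\star\|_*$. The hypothesis reads
$$
F(x^\star)-F(x)\ge rLD/2-\rho.\tag{5}
$$
If $\|x\|_*\ge2\|x^\star\|_*$, then $\|v\|_*\le3D$. Also (4) and (5) give $rLD\le4\rho$, so the lemma follows.

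Otherwise $\|v\|_*\le3\|x^\star\|_*$. Let $y=x^\star-v/3$, and let $s\in[-1,1]$ minimize $\|x^\star-sy\|_*$, with minimum value $m$. We claim that
$$
2m\ge(\|v\|_*-D)/3.\tag{6}
$$
If $s\ge0$, then $m\ge\|x^\star\|_*-s\|y\|_*$. Convexity gives $\|y\|_*\le\|x^\star\|_*+D/3$. Therefore
$$
\|v\|_*/3=\|x^\star-y\|_*\le m+(1-s)\|y\|_*\le2m+D/3 .
$$
If $s<0$, then
$$m\ge(1+|s|)\|x^\star\|_*-|s|\,\|v\|_*/3\ge\|x^\star\|_*\ge\|v\|_*/3,$$
and (6) follows from $|D|\le\|v\|_*$.

By the minimax theorem, $m=\max_{\|u\|\le1}\{\langle x^\star,u\rangle-|\langle y,u\rangle|\}$. Take a maximizer $u$, and replace it by $-u$ if $h>b$. Then $\ell_\infty(\langle x^\star,u\rangle)-\ell_\infty(\langle y,u\rangle)\ge Lm$. Using (1), (4), convexity of $F$, (5) and (6), we obtain
$$
\rho\ge F(x^\star)-F(y)+rLm\ge\frac{rLD/2-\rho}3+\frac{rL(\|v\|_*-D)}6=\frac{rL\|v\|_*}6-\frac\rho3 .
$$
Hence $rL\|v\|_*\le8\rho$. ∎

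**Lemma 2.** *Let $\kappa\ge2$, and suppose $\ell$ has no $(\kappa,\rho)$-corner. If $x\in\mathcal X$ and $\Psi(x)\le\Psi(x^\star)+\rho$, then $\overline{\mathcal R}_r(x)\le112\kappa\rho$.*

*Proof.* Put $v=x^\star-x$ and $R=r\|x^\star\|_*$. Lemma 1 and (5) give
$$
rL\|v\|_*\le12\rho,\qquad F(x)-F(x^\star)\le7\rho.\tag{7}
$$
For every $Q$ in the ball,
$$\mathcal R_Q(x)\le\rho+F_Q(x)-F_Q(x^\star)\le8\rho+rL(\|x\|_*+\|x^\star\|_*)\le20\rho+2R.$$
This proves the lemma when $R\le20\kappa\rho$. Assume from now on that $R>20\kappa\rho$.

For $z\sim P_S$, let $a=\langle x^\star,z\rangle$ and $w=\langle v,z\rangle$. Let $\varphi,\Delta,\Gamma$ be the corresponding random quantities of Section 4.2, and put $\eta=1/\kappa$. Note that $F(x^\star+sv)=\langle c,x^\star+sv\rangle+\mathbb E\varphi(s)$.

*Step 1: a family of test shifts.* Choose $u$ with $\|u\|\le1$ and $\langle x^\star,u\rangle=\|x^\star\|_*$. Let $t$ be a random variable, jointly distributed with $z$, such that $\mathbb E|tw|\le R$. The shift $\zeta=twu/\|x^\star\|_*$ then has $\mathbb E\|\zeta\|\le r$, and
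$$
\langle x^\star+sv,z+\zeta\rangle=a+(t+s)w+s\langle v,\zeta\rangle .
$$
By (7), the last term changes the expected loss by at most $12|s|\rho$. Applying (4) with $y=x^\star+sv$ gives
$$
\mathbb E[\varphi(t)-\varphi(t+s)]-s\langle c,v\rangle\le13\rho\qquad(|s|\le1).\tag{8}
$$

*Step 2: the source loss bends little near $x^\star$.* Let $A$ be the event that $(a,w)$ violates (C2). On $A$, let $t_0$ be the least violating integer, and let $\gamma$ be the left side of (C2) at $t_0$. Then
$$
\max\{\Delta(1),\,t_0|w|/\kappa\}\le\gamma\le|w| .
$$
In particular, $K=\mathbb E[t_0|w|;A]$ is finite. Put $\lambda=\min\{1,R/K\}$, with $\lambda=1$ if $K=0$.

On $A$, let $t=t_0$ with conditional probability $\lambda$. In all other cases let $t=0$. Inequality (8) with $s=-1$ becomes
$$
F(x^\star)-F(x)+\lambda\,\mathbb E[\gamma;A]\le13\rho,
$$
so $\lambda\,\mathbb E[\gamma;A]\le20\rho$ by (7). If $\lambda<1$, the left side would be at least $\lambda K/\kappa=R/\kappa>20\rho$. Hence $\lambda=1$, and
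$$\mathbb E[\Delta(\eta);A]\le\eta\,\mathbb E[\gamma;A]\le10\rho.$$

Off $A$, condition (C2) holds. Since there is no corner, (C1) fails, that is, $\Delta(\eta)\le\Gamma+\rho$. By (4) and (7),
$$\mathbb E\Gamma=F(x^\star)+F(x)-2F(x^\star-v/2)\le9\rho.$$
Combining the two events,
$$
\mathbb E\Delta(\eta)\le20\rho.\tag{9}
$$

Now take any $t$ with $\mathbb E|tw|\le R$. Apply (8) to $-t$ with $s=\eta$. Add (9) and the inequality $F(x^\star)-F(x^\star-\eta v)\le\rho$. The terms in $c$ cancel, leaving
$$
\mathbb E\big[\varphi(\eta)-\varphi(0)-\varphi(\eta-t)+\varphi(-t)\big]\le34\rho.\tag{10}
$$

*Step 3: converting a shift that hurts $x$.* Let $Q$ be the law of $z+\zeta$, where $\mathbb E\|\zeta\|\le r$. Put $T=\langle x^\star,\zeta\rangle$, so that $\mathbb E|T|\le R$. Since $\langle x,z+\zeta\rangle=a+T-w-\langle v,\zeta\rangle$, the bounds (7) give
$$
F_Q(x)-F_Q(x^\star)\le19\rho+\mathbb EG,
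$$
where
$$G=\ell(a+T-w)-\ell(a+T)-\ell(a-w)+\ell(a).$$

Put $\theta=-T/w$, with $\theta=0$ if $w=0$. Then
$$
G=\int_{-1}^0[\varphi'(s)-\varphi'(s-\theta)]\,ds=\int_{-\theta}^0[\varphi'(s)-\varphi'(s-1)]\,ds .
$$
So $G\le0$ when $\theta\le0$. When $\theta>0$,
$$G\le\min\{\theta,1\}\,[\varphi'(0)-\varphi'(-\theta-1)].$$

When $\theta>0$, let $t=\theta+2$ with conditional probability $\min\{\theta,1\}/3$. In all other cases let $t=0$. The conditional mean of $t$ is at most $\theta_+$, so $\mathbb E|tw|\le\mathbb E|T|\le R$.

The integrand in (10) vanishes when $t=0$. When $t=\theta+2$, it is at least $\eta[\varphi'(0)-\varphi'(-\theta-1)]$. Thus (10) yields $\eta\,\mathbb EG/3\le34\rho$. Finally,
$$
\mathcal R_Q(x)\le\rho+19\rho+102\kappa\rho\le112\kappa\rho .\qquad∎
$$

*Proof of (a).* A population solution satisfies $\Psi(\hat x)\le\Psi(x^\star)$. Apply Lemma 2 and let $\kappa\downarrow\kappa_\ell(\rho)$.

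*Proof of (b).* Let $\Psi_n$ be the empirical DRO objective, and put $D=13\rho/(rL)$. Define
$$
Z=\sup_{v\in\mathcal V,\ \|v\|_*\le D}\big\{(\Psi-\Psi_n)(x^\star+v)-(\Psi-\Psi_n)(x^\star)\big\}.
$$
This is the uniform deviation of the functions $z\mapsto\ell(\langle x^\star+v,z\rangle)-\ell(\langle x^\star,z\rangle)$, which are bounded by $LBD$ in absolute value. Symmetrization and contraction give $\mathbb EZ\le2LD\mathfrak R_n$ (Shalev-Shwartz and Ben-David 2014, Chapter 26). By the bounded-difference inequality, $Z\le LD\varepsilon_n(\delta)\le\rho$ with probability at least $1-\delta$.

On this event, let $x$ lie on the segment from $x^\star$ to an empirical solution $\hat x$, with $\|x-x^\star\|_*\le D$. Convexity gives $\Psi_n(x)\le\Psi_n(x^\star)$, so $\Psi(x)\le\Psi(x^\star)+\rho$. Lemma 1 then gives $\|x-x^\star\|_*\le12D/13$.

The segment therefore never reaches distance $D$, and we may take $x=\hat x$. Lemma 2 completes the proof. ∎

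### A.3. Proof of Theorem 2

Let $(a,w)$ be a $(\kappa,\rho)$-corner. Put
$$\varepsilon=\rho/18,\qquad r=\kappa\varepsilon/6\ge20\varepsilon,\qquad m=\varepsilon/\Delta(1/\kappa)\le1/18,\qquad \mu=m|w|.$$
Condition (C2) at $t=1$ gives $\Delta(1/\kappa)\le\Delta(1)/\kappa<|w|/\kappa^2$. Hence $\mu>\kappa^2\varepsilon$.

*The instance.* Let $\mathcal X=\{(1,s):s\in\mathbb R\}$ and $\|u\|=|u_1|+\kappa|u_2|$. We identify a decision with $s$. The source has mass $m$ at $(a,w)$, mass $r/W$ at $(W,W)$, and the remaining mass at the origin. Define
$$
\psi(s)=m\big[\varphi(s)-\varphi(-\tfrac12)-\varphi'(-\tfrac12)(s+\tfrac12)\big],\qquad
\chi(s)=\frac rW\,\ell(W(1+s))-rb(1+s).
$$
The function $\chi$ is convex with slopes in $[-r,0]$. Take $W\ge2r$ so large that $\chi'\ge-\varepsilon/2$ on $[-\frac12,\infty)$ and $\chi'\le-r/2$ on $(-\infty,-\frac54]$. Choose $c$ so that
$$F(s)=\psi(s)+\chi(s)+\varepsilon s+\text{const}.$$

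The function $\psi$ is convex, nonnegative, $\mu$-Lipschitz, and nondecreasing on $[-\frac12,\infty)$. By (C1), $\psi(0)+\psi(-1)=m\Gamma\le\varepsilon$, so $\psi\le\varepsilon$ on $[-1,0]$. Moreover,
$$\psi(1/\kappa)-\psi(0)=\varepsilon+\psi(0)-\psi(-1/\kappa)\ge\varepsilon.$$
Convexity and nonnegativity then give
$$
\psi(s)\ge\kappa\varepsilon s-\varepsilon\qquad\text{for all }s.\tag{11}
$$

Consider any $Q$ in the ball. Write the shifts of the first coordinate at the two nonzero atoms as $tw$ and $t'W$. Then $\mu\,\mathbb E|t|+r\,\mathbb E|t'|\le r$, and
$$
F_Q(s)=\mathbb E\psi(s+t)+\mathbb E\chi(s+t')+\varepsilon s+\text{const}_Q+e_Q(s).
$$
The remainder comes from shifts of the second coordinate, and $|e_Q(s)|\le r|s|/\kappa=\varepsilon|s|/6$.

*DRO is poor.* The DRO objective $F(s)+r'L\max\{1,|s|/\kappa\}$ is strictly increasing on $[-\frac12,\infty)$. So every solution has $\hat s\le-\frac12$.

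Let $P_T$ be the shift with $t=0$ and $t'=-1$ and no other movement. Then
$$
F_{P_T}(-\tfrac12)-F_{P_T}(-\tfrac14)\ge r/8-5\varepsilon/4\ge r/16 .
$$
By convexity, $F_{P_T}(\hat s)\ge F_{P_T}(-\frac12)$. Hence $\mathcal R_{P_T}(\hat s)\ge r/16=\kappa\rho/1728$.

*The decision $0$ is good.* Fix $Q$ in the ball and $s>0$. We first compare $0$ with $s$. The increment $\psi(t+s)-\psi(t)$ satisfies three bounds.

- It is nonnegative if $t\ge-\frac12$.
- It is at least $\psi(s-1/\kappa)-\psi(-1/\kappa)\ge\kappa\varepsilon s-3\varepsilon$ if $t\ge-1/\kappa$, by (11).
- It is always at least $-\mu s$.

Markov's inequality gives $\Pr(t<-1/\kappa)\le\kappa r/\mu\le\frac16$ and $\Pr(t<-\frac12)\le2r/\mu$. Therefore
$$
\mathbb E[\psi(t+s)-\psi(t)]\ge\tfrac12(\kappa\varepsilon s-3\varepsilon)-2rs=rs-\tfrac32\varepsilon .
$$
The increment of $\chi$ is at least $-rs$. It follows that $F_Q(0)-F_Q(s)\le\frac32\varepsilon$.

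Next we compare $0$ with $-s$. By (C2), $\psi(j)-\psi(j-1)\le\varepsilon+j\mu/\kappa$ for integers $j\ge1$. If $t\le1$, then
$$\psi(t)-\psi(t-s)\le\psi(t_+)\le2\varepsilon+\mu|t|/\kappa.$$
If $t>1$, taking $j=\lceil t\rceil+1\le3t$ gives
$$\psi(t)-\psi(t-s)\le s(\varepsilon+3\mu t/\kappa).$$
Together these imply $\mathbb E[\psi(t)-\psi(t-s)]\le\frac52\varepsilon(1+s)$.

The difference $\chi(t')-\chi(t'-s)$ is never positive. It is at most $-\frac r2(s-4)_+$ on the event $\{t'\le2\}$, which has probability at least $\frac12$. Since $r\ge20\varepsilon$,
$$
F_Q(0)-F_Q(-s)\le\tfrac52\varepsilon(1+s)+\tfrac76\varepsilon s-\tfrac r4(s-4)_+\le\tfrac{103}6\varepsilon .
$$
Hence $\mathcal R_r^\star\le\frac{103}6\varepsilon<\rho$. ∎

### A.4. Proof of Proposition 2

In the upper bounds, $(a,w)$ denotes a $(\kappa,\rho)$-corner. Then $w\ne0$, and (C2) at $t=1$ says that
$$
\Delta(1)<|w|/\kappa.\tag{12}
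$$
In the lower bounds we may assume that the claimed value is at least $2$.

**(a)** By (C1), the kink of $\varphi$ lies at some $s_0$ with $|s_0|<1/\kappa$. Then $\Delta(1)=|w|(1-|s_0|)\ge|w|/2$, which contradicts (12). So there are no corners.

For the other two losses, $\ell(s)-\ell(-s)$ is linear, so we may assume $w>0$. With $q=\ell''$,
$$
\Delta(\eta)=\int(\eta w-|y|)_+\,q(a+y)\,dy,\qquad
\Gamma=\int_0^w\min\{y,w-y\}\,q(a-y)\,dy .
$$

**(b)** Here $q$ is even and decreasing on $[0,\infty)$, and $|(\log q)'|\le1$. Let $\kappa\ge32$.

Suppose $w\le\kappa/4$, and put $\omega=\min\{w/2,1\}$. Then
$$\Delta(1/\kappa)\le e^{1/4}(\omega/4)^2q(a)\le\omega^2q(a)/(2e)\le\Gamma,$$
which contradicts (C1). Hence $w>\kappa/4\ge8$.

If $|a|\le w/2$, then $\Delta(1)\ge\frac w4\int_{-2}^2q\ge w/8$, which contradicts (12). If $a>w/2$, then
$$\Delta(1/\kappa)\le(w/\kappa)^2q(a-w/\kappa)\le(w/4)^2q(a-w/4)\le\Gamma,$$
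which contradicts (C1). Hence $a<-w/2$.

Now (C1) gives $\rho<\Delta(1/\kappa)\le\ell(a+w/\kappa)\le e^{-|a|/2}$. Take $t=\lceil|a|/w\rceil+1\le5|a|/w$ in (C2). Its left side is at least $w/2-1>\kappa/16$, and its right side is at most $5|a|/\kappa$. Therefore $\kappa^2<80|a|<160\log(1/\rho)$.

For the lower bound, take $\kappa=\frac12\sqrt{\log(1/\rho)}$, $a=\log\rho=-4\kappa^2$ and $w=3\kappa$. For $s\le0$ we have $e^s/2\le\ell(s)\le e^s$. So $\Delta(1/\kappa)\ge(e^3/2-2)\rho$ and $\Gamma\le\rho$, which gives (C1).

The left side of (C2) is less than $w\min\{1,e^{a+tw}\}$. For $t\ge\kappa$ this is at most $tw/\kappa$. For $t<\kappa$ it is at most $we^{-\kappa^2}\le w/\kappa$.

**(c)** Here $q=\mathbf 1_{[-1/2,1/2]}$. Let $\kappa\ge4$. By (C1), $\rho<(w/\kappa)^2$, and $a$ lies within $w/4$ of the support of $q$. The latter gives $\Delta(1)\ge\frac w2\min\{w/4,1\}$, so (12) forces $w<8/\kappa$. Hence $\kappa^4<64/\rho$.

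For the lower bound, take $\kappa=\frac12\rho^{-1/4}$, $a=-\frac12$ and $w=1/\kappa$. Then $\Gamma=0$ and $\Delta(1/\kappa)=8\rho$. The left side of (C2) is at most $w^2(t-\frac12)<tw/\kappa$. ∎

### A.5. Proof of Theorem 3

We encode a unique clique as a point $y^\star$ of an affine space. We then build an instance in which $y^\star$ has small worst-case error and every good decision reveals it.

*Step 1: a unique clique.* By taking $k$ copies of the vertex set, we may assume that the graph has parts $K_1,\dots,K_k$ and that we seek a clique with one vertex in each part. Let $n$ be the total number of vertices.

Process the parts in order. For each part, draw $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each of its vertices independently with probability $2^{-j}$. Suppose $n_i\ge1$ vertices of the part lie in surviving cliques. If $2n_i\le2^j<4n_i$, exactly one of them is kept with probability at least $3/16$.

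So if a clique exists, exactly one survives with probability at least $1/O(\log n)^k$. Since $O(\log n)^k\le g(k)\,n$ for a suitable $g$, we can afford to repeat this step. Any proposed clique can be checked. It therefore suffices to find the clique when it is unique.

Identify the vertices with distinct elements of a field $\mathbb F$ of characteristic two and size at most $2n$. Put $G=\mathbb F^2$ and $\sigma(v)=(v,v^3)$. For $v\ne v'$, the sum $\sigma(v)+\sigma(v')$ determines $v+v'$ and $vv'$, and hence $\{v,v'\}$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb F_2^k$. Define the allowed sets
$$S_{e_i}=\sigma(K_i),\qquad S_{e_i+e_j}=\{\sigma(v)+\sigma(v'):vv'\text{ is an edge}\}\quad(i\ne j).$$
Cliques correspond bijectively to linear maps $H:\mathbb F_2^k\to G$ with $H(e)\in S_e$ for all these vectors $e$. Let $H^\star$ be the unique such map.

*Step 2: an affine relaxation.* Fix an integer $t\ge2$. Introduce a coordinate $y_V(H)$ for each subspace $V\subseteq\mathbb F_2^k$ of dimension at most $t+1$ and each linear map $H:V\to G$. Let $\mathcal Y$ be the affine space defined by three families of equations:

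- $y_{\{0\}}(0)=1$;
- for $V\subseteq V'$, $y_V(H)$ is the sum of $y_{V'}(H')$ over the extensions $H'$ of $H$;
- $y_{\mathrm{span}(e)}(H)=0$ whenever $H(e)\notin S_e$.

The point $y^\star_V(H)=\mathbf 1\{H=H^\star|_V\}$ belongs to $\mathcal Y$. Let $\mathcal U=(\mathbb F_2^k)^t$, and write $y_u=y_{\mathrm{span}(u)}$ for $u\in\mathcal U$. The number $p=(2^k|G|)^{t+1}$ bounds both the number of coordinates and the number of pairs $(u,H)$. Let $N\ge1000p$ be an integer.

**Lemma 3.** *If $y\in\mathcal Y$ has all coordinates at least $-1/N$, then*
$$
S(y):=\frac1{|\mathcal U|}\sum_{u,H}\big(y_u(H)-y_u^\star(H)\big)_+^2\le4t(5/6)^{t-1}+10p/N .
$$

*Proof.* Put $\eta=p/N$ and $\tilde y_V(H)=(1-\eta)y_V(H)+\eta|G|^{-\dim V}$. The $\tilde y_V$ are probability distributions that are consistent under restriction. Under them, each constraint $H(e)\in S_e$ fails with probability at most $\eta$.

Call a map $H$ on $V$ *heavy* if $\tilde y_V(H)\ge2\eta$. Suppose $\dim V\le t-1$, $H$ is heavy, and $H\ne H^\star|_V$. Conditioning on $H$ gives consistent laws for its extension $H'$ to any two further vectors. Let $f(\alpha)$ be a most likely value of $H'(\alpha)$, and let $q(\alpha)$ be its conditional probability. We claim that the average of $q$ over $\mathbb F_2^k$ is at most $5/6$.

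Suppose not. Fix $\alpha$, and use $H'(\alpha)=H'(\beta)+H'(\alpha+\beta)$. Averaging over $\beta$ shows that, for some $\beta$, the value $\bar H(\alpha):=f(\beta)+f(\alpha+\beta)$ is taken by $H'(\alpha)$ with probability greater than $2/3$.

Any three events of probability greater than $2/3$ intersect, so $\bar H$ is linear. It extends $H$. It also satisfies every constraint, since otherwise that constraint would fail with unconditional probability greater than $\frac23\cdot2\eta>\eta$. This contradicts the uniqueness of $H^\star$ and proves the claim.

Draw $\alpha_1,\dots,\alpha_t$ independently and uniformly, and let $V_j=\mathrm{span}(\alpha_1,\dots,\alpha_j)$. Let $Z_j$ be the expected sum of $\tilde y_{V_j}(H)^2$ over heavy $H$ with $H(\alpha_1)\ne H^\star(\alpha_1)$. Clearly $Z_1\le1$.

Restrictions of heavy maps are heavy. The squared masses of the extensions of $H$ to $V_{j+1}$ sum to at most $\tilde y_{V_j}(H)^2q(\alpha_{j+1})$. The claim therefore gives $Z_{j+1}\le\frac56Z_j$ for $j\le t-1$.

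A map on $V_t$ that differs from $H^\star$ does so at some $\alpha_i$. Maps that are not heavy contribute at most $2\eta$ to the sum of squares. By symmetry,
$$
\frac1{|\mathcal U|}\sum_u\sum_{H\ne H^\star}\tilde y_u(H)^2\le t(5/6)^{t-1}+2\eta .
$$
Finally, $y\le\tilde y/(1-\eta)$. So $y_u(H)\le2\tilde y_u(H)$ and $y_u(H^\star)-1\le2\eta$, and the lemma follows. ∎

*Step 3: the instance.* Decisions are $x=(1,y)$ with $y\in\mathcal Y$. Only the first coordinate of $z$ can shift, at unit cost. An atom of $P_S$ is thus an affine score in $y$, and a shift adds a random constant to that score.

For the logistic loss put $\ell_0=\ell$. For the Huber loss put $\ell_0(s)=\ell(s-\frac12)+\frac s2-\frac18$, which is zero for $s\le0$ and equals $s^2/2$ on $[0,1]$. We may work with $\ell_0$ in place of $\ell$. The difference is absorbed by the offsets and by $c$, up to a term that does not depend on $y$. In both cases $\ell_0$ is convex and nondecreasing, and $|\ell_0(s)-s_+|\le1$.

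There are rationals $A,W,r$ with $\mathrm{poly}(N)$ bits such that
$$
W\ell_0'(T-A)\le(r+|T|)/N\quad\text{for all }T,\tag{13}
$$
$$
\ell_0(T-A+W/N)-\ell_0(T-A)\ge Nr\quad\text{for all }T\ge-Nr.\tag{14}
$$

- For the Huber loss, take $A=0$, $W=1/N$ and $r=N^{-5}/8$. Then (13) follows from $\ell_0'(T)\le|T|$. The left side of (14) is at least $\ell_0(N^{-2}/2)=Nr$.
- For the logistic loss, take $A=2N^3$, $W=N^2$ and a rational $r\in[N^3e^{1-A},2N^3e^{1-A}]$. Then (13) follows from $\ell_0'(T-A)\le e^{1-A}+2|T|/A$, which is checked separately on $T\le1$, $1\le T\le A/2$ and $T\ge A/2$. Since $Nr\le1$, the left side of (14) is at least $e^{-A-1}(e^N/2-1)\ge Nr$.

The shift magnitude is $r$. The source has three kinds of atoms:

- for each coordinate $y_i$, a *constraint atom* with mass $1/(2p)$ and score $-A-Wy_i$;
- for each pair $(u,H)$, a *reward atom* with mass $r/(2|\mathcal U|N)$ and score $-N(1+y_u(H))$;
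- one atom with constant score, which carries the remaining mass.

*Step 4: $y^\star$ has small error.* Fix $Q$ in the ball and $y\in\mathcal Y$, and put $\nu=\max_i(-y_i)_+$. Each block $y_V$ sums to one, so $y_i\le1+p\nu$ for all $i$. We bound the change in loss when $y^\star$ is replaced by $y$.

Let $T_i$ be the shift of the $i$th constraint atom. Then $\sum_i\mathbb E|T_i|\le2pr$. By (13), the constraint atoms together lower the loss by at most $2(1+p\nu)r/N$.

If $\nu\ge1/N$, consider a coordinate with $y_i=-\nu$. Markov's inequality gives $\Pr(T_i\ge-Nr)\ge\frac12$. By (14) and convexity, this atom raises the loss by at least $N^2\nu r/(4p)$.

Write the shift of the reward atom $(u,H)$ as $NT_{u,H}$. Then $\sum_{u,H}\mathbb E|T_{u,H}|\le2|\mathcal U|$. Up to an error of $pr/(2N)$, the total loss of the reward atoms at $y$ is
$$
\frac r{2|\mathcal U|}\sum_{u,H}\mathbb E\big(T_{u,H}-1-y_u(H)\big)_+ .\tag{15}
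$$
At $y^\star$ this is at most $r$, so it falls by at most $r$. Moreover, each expectation falls by at most $\Pr(T_{u,H}>1)\,(y_u(H)-y_u^\star(H))_+$. These probabilities sum to at most $2|\mathcal U|$. By the Cauchy–Schwarz inequality, (15) therefore also falls by at most $r\sqrt{S(y)/2}$.

If $\nu\ge1/N$, these estimates give
$$
F_Q(y)-F_Q(y^\star)\ge r\Big[\frac{N^2\nu}{4p}-\frac{2(1+p\nu)}N-1-\frac pN\Big]\ge r.\tag{16}
$$
If $\nu<1/N$, they give
$$F_Q(y^\star)-F_Q(y)\le r\big[\sqrt{S(y)/2}+(p+4)/N\big].$$
By Lemma 3, we can choose $t$ and $N/p$, depending only on $C$, so that
$$\overline{\mathcal R}_r(y^\star)<\rho:=r/(100C).$$

*Step 5: decoding.* The assumed algorithm returns $y$ with $\overline{\mathcal R}_r(y)\le r/100$. By (16), $\nu<1/N$.

Consider the target with $T_{u,H^\star}=2$ for every $u$ and no other shift. Its transport cost is $r$, and (15) vanishes at $y^\star$. Hence
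$$
\frac1{2|\mathcal U|}\sum_u\big(1-y_u(H^\star)\big)_+\le\frac1{100}+\frac{p+4}N\le\frac1{50}.
$$
So $y_u(H^\star)\ge3/4$ for at least a $21/25$ fraction of the tuples $u$. For these tuples, every other coordinate of $y_u$ is at most $1/4+p/N$. Thus $H_u:=\arg\max_Hy_u(H)$ is the restriction of $H^\star$.

For $u=(\alpha_1,\dots,\alpha_t)$, let $u'$ be obtained by adding $e_i$ to $\alpha_1$. Both tuples are decoded correctly for at least a $17/25$ fraction of the $u$. Hence $H^\star(e_i)$ is the majority value of $H_u(\alpha_1)+H_{u'}(\alpha_1+e_i)$, and this recovers the clique.

The running time is polynomial in $p$, and $t$ is a constant. The total time is therefore $g(k)\,n^{O(1)}$. ∎

### A.6. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Throughout the ball, $|F_Q(x)-F(x)|\le rk(x)$. Hence
$$
U_r(x)-2rk(x)\le\overline{\mathcal R}_r(x)\le U_r(x).
$$
It suffices to find $\gamma>0$, depending only on $g$, such that $\overline{\mathcal R}_r(x)\ge\gamma\,rk(x)$. We can then take $C_g=1+2/\gamma$. Assume $k(x)>0$.

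For a Euclidean unit vector $w\in\mathbb R^N$, let $\sigma(w)$ be the least nonzero value of $|\langle\pi_i-\pi_j,w\rangle|$. Put $Y=\Theta z+\beta$ and $\varphi(s)=g(Y+sw)$. Since $g$ is coercive, $\varphi$ has at least one kink. At every kink its slope jumps by at least $\sigma(w)>0$. Let $D$ be the random distance from $0$ to the nearest kink.

Given $R>0$, let $\eta$ be the least positive number with $2\eta\Pr(D\le\eta)\ge R$. Then $2\eta\Pr(D<\eta)\le R$. Using extra randomization, choose an event $A$ with
$$\{D<\eta\}\subseteq A\subseteq\{D\le\eta\},\qquad \Pr(A)=R/(2\eta).$$
Put $t=2\eta\mathbf 1_A$, so that $\mathbb Et=R$. Consider the sum
$$[\varphi(t)-\varphi(t-\eta)]+[\varphi(-t)-\varphi(\eta-t)].$$
Off $A$ it vanishes, because $\varphi$ is linear on $[-\eta,\eta]$. On $A$ it is at least $\sigma(w)\eta$, because that interval contains a kink. Its expectation is therefore at least $\sigma(w)R/2$. So, for one choice of sign,
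$$
\mathbb E\big[g(Y\pm tw)-g(Y\pm tw\mp\eta w)\big]\ge\sigma(w)R/4.\tag{17}
$$

Let $\Lambda=\max_j|\pi_j|_2$. By compactness, finitely many of the open balls with center $w$ and radius $\sigma(w)/(16\Lambda)$ cover the unit sphere. Let $\sigma_0>0$ be the least value of $\sigma$ at their centers.

Choose $u$ with $\|u\|\le1$ and $k(x)=\max_j\langle\pi_j,\Theta u\rangle$. Put $w'=\Theta u/|\Theta u|_2$ and $R=r|\Theta u|_2\ge rk(x)/\Lambda$. Let $w$ be the center of a covering ball that contains $w'$.

The shift $\zeta=\pm tu/|\Theta u|_2$ has cost at most $r$ and moves $Y$ to $Y\pm tw'$. Under this shift, compare $x$ with $(\Theta,\beta\mp\eta w)$. By (17),
$$
\overline{\mathcal R}_r(x)\ge\frac{\sigma(w)R}4-2\Lambda R\,|w-w'|_2\ge\frac{\sigma_0}{8\Lambda}\,rk(x).
$$

For the newsvendor loss we have $N=1$, $w=w'$, $\sigma(w)=h+b=1$ and $\Lambda\le1$. Then (17) gives $\gamma=1/4$, so $C_g=9$. ∎

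*Proof of Corollary 1.* (a) Write $U_r=G+rk$, where $G(x)=F(x)-\inf_{Q\in\mathcal B(P_S,r)}J_Q\ge0$. DRO with radius $r'$ minimizes $G+r'k$. So $U_r(\hat x_{\mathrm{DRO}})\le\max\{r/r',r'/r\}\,U_r(x)$ for every $x$. Now apply Theorem 4.

(b) The RS solution has $F(\hat x_{\mathrm{RS}})\le F(x)$ and $k(\hat x_{\mathrm{RS}})\le k(x)$. Hence $U_r(\hat x_{\mathrm{RS}})\le U_r(x)$ for every $r$, and Theorem 4 applies again. ∎
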